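# Local stabilization of power systems with an indefinite $H$ matrix by the periodic inertia of one light generator

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a lossless multi-machine swing model with locally constant power loads, each negative eigenvalue of the full-rank synchronizing matrix $H$ produces an unstable mode, for all constant inertias and damping coefficients. The extent to which a time-varying virtual inertia can remove these modes is determined. The inertia of a single generator is varied by a relative amount $\varepsilon$. This generator is assumed to have a positive self-synchronizing coefficient and the largest damping-to-inertia ratio $\gamma$, and to be light, so that its local swing frequency $\Omega$ is high. In the limit of large $\Omega$ there is a sharp threshold $\varepsilon=\pi(\mu+\gamma/2)/\Omega$, where $\mu$ is the growth rate of the remaining system. Below it, no adaptation law stabilizes the equilibrium point, even with full state feedback. Above it, for almost all damping coefficients, a periodic schedule that uses no measurements gives local exponential stability, however many negative eigenvalues $H$ has. The best decay rate is found exactly. For arbitrary loads, under nondegeneracy conditions, the limiting best rate is found as a function of the modulation depth, and a necessary and sufficient condition for stabilizability is given. These are existence results, with no bound on the period or on the region of attraction.

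**Keywords:** $H$ matrix, adaptive virtual inertia, multi-machine power system dynamics, parametric resonance, periodic stabilization, small signal stability.

## Notations

- $M$, $D$ – diagonal matrices of inertias $m_i$ and damping coefficients $d_i$
- $\mathcal H$, $H$ – Jacobian of the generator powers w.r.t. the relative angles, and its last $G-1$ rows
- $K$ – Jacobian of the generator powers w.r.t. all the rotor angles, with $h=K_{11}$
- $A$, $\bar A$ – system matrix, and system matrix with generator 1 eliminated
- $\mu$ – largest real part of an eigenvalue of $\bar A$
- $\varepsilon$ – relative depth of the inertia modulation
- $\rho_i$, $\chi_i$ – multipliers and exponents of a periodic schedule
- $\alpha$ – infimum of the largest exponent over all schedules

## I. Introduction

The inertia of an inverter that emulates a synchronous generator [2] is a software parameter, and it can be changed during operation. Many schemes for doing so have been proposed, see for instance [3]–[5]. They usually aim to improve the response around an operating point that is already stable. A more basic question is whether a varying inertia can change which operating points are stable.

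For constant parameters, stability is settled by the $H$ matrix criterion of Ginzburg-Ganz, Levron, Belikov and Weiss [1]. If the network is lossless, the loads consume locally constant power and $H$ is full-rank, then the unstable modes are counted by the negative eigenvalues of $H$. It is suggested in [1] that virtual inertia and damping could be adapted on line, with $H$ serving as the stability objective. However, $H$ does not depend on these parameters, so no constant retuning removes an unstable mode. A very fast variation of the inertia does not help either, since it averages to a constant inertia.

It is shown here that resonant variation does help. If a modulation of a given depth can make the local swing of one generator grow faster than the existing instability, then, under the assumptions below, another modulation of the same depth stabilizes the whole system.

**The main result**, Theorem 2, gives the required depth for a sufficiently light generator with a positive self-synchronizing coefficient and the largest damping-to-inertia ratio. This depth depends on the fastest growth rate only, and not on the number of unstable modes. It tends to zero with the inertia of the adaptive generator.

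The contributions are the following:

1. For constant power loads and almost all damping coefficients, an asymptotically sharp threshold is proved. Feedback cannot stabilize below it, and a periodic open-loop schedule stabilizes locally above it.
2. For arbitrary loads, a positive self-synchronizing coefficient and an invertible reduced system matrix, a generator with suitably chosen nominal parameters can stabilize the system with an arbitrarily small depth if and only if the modes hidden from it are stable. When no mode is hidden, the limiting best decay rate is given in closed form.
3. A sufficient test that involves no limit is derived for systems without hidden or zero modes. It needs the eigenvalues of one transition matrix. It also yields a sharp threshold for a generator of ordinary size, near the steady-state limit of a lightly damped, nonresonant system.

Section II describes the model, and Section III contains the main result. Arbitrary loads are treated in Section IV, and earlier work is discussed in Section V. Sections VI and VII are case studies.

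## II. Problem formulation

The quasi-static model of [1] is used, with $G\geq2$ generators:

$$M(t)\dot\omega+D\omega=P_{ref}-f(\delta),\qquad \dot\delta=U\omega. \tag{1}$$

Here $\omega$ contains the frequency deviations, $\delta_i=\theta_i-\theta_1$ for $i\geq 2$ are the relative rotor angles, and $U=[-\mathbf 1\ \ I]$. The state $x=(\omega,\delta)$ has dimension $n=2G-1$. The assumptions are as follows.

- The function $f$ is continuously differentiable near $\delta^*$, and $f(\delta^*)=P_{ref}$. Thus $x^*=(0,\delta^*)$ is an equilibrium point for every $M(t)$ and $D$.
- The numbers $m_2,\ldots,m_G$ and $d_1,\ldots,d_G$ are positive constants. Generator 1 has the nominal inertia $m>0$ and the actual inertia

$$m_1(t)=\frac{m}{1+u(t)},\qquad |u(t)|\leq\varepsilon<1. \tag{2}$$

- The term *constant power loads* refers to a lossless network with locally constant power loads at arbitrary buses. The only property needed is that $\mathcal H=f'(\delta^*)$ equals $U^\top H$ with $H$ symmetric [1, Theorem 1]. The term *arbitrary loads* means that $\mathcal H$ is unrestricted, so line losses are also allowed.

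Denote $\gamma=d_1/m$, and $\gamma_i=d_i/m_i$ for $i\geq2$. With the nominal $M$, the linearization of (1) is

$$\dot x=(A+u(t)\,bc)\,x,\qquad A=\begin{bmatrix}-M^{-1}D&-M^{-1}\mathcal H\\ U&0\end{bmatrix}, \tag{3}$$

where $b$ is the first unit vector and $c=b^\top A$. Note that $cb=-\gamma\neq0$.

A *schedule* is a piecewise constant function $u:[0,T]\to[-\varepsilon,\varepsilon]$, with any $T>0$, repeated periodically. Its *multipliers* $\rho_1,\ldots,\rho_n$ are the eigenvalues of the transition matrix of (3) over $[0,T]$, in order of decreasing modulus. Its *exponents* are $\chi_i=T^{-1}\log|\rho_i|$. The infimum of $\chi_1$ over all schedules is denoted by $\alpha$. If $\chi_1<0$, then $x^*$ is locally exponentially stable for (1). This remains true after a slight smoothing of $u$, since the transition matrix depends continuously on $u\in L^1$.

The matrix $K=\mathcal HU$ has zero row sums. It is partitioned as

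$$K=\begin{bmatrix}h&\ell^\top\\ g&K_{22}\end{bmatrix},\qquad\text{and for } h\neq0,\quad \bar K=K_{22}-g\ell^\top/h. \tag{4}$$

The number $h=\partial P_1/\partial\theta_1$ is the *self-synchronizing coefficient* of generator 1. The other diagonal entries of $K$ are those of $H$. Hence, if $H$ has a positive diagonal entry, then $h>0$ after renumbering.

The matrix $\bar K$ also has zero row sums. It describes generators $2,\ldots,G$ when generator 1 is replaced by a source of constant active power and voltage amplitude. With $\bar M$ and $\bar D$ denoting their inertias and damping coefficients, let $\bar A$ be the system matrix of $\bar M\ddot{\bar\theta}+\bar D\dot{\bar\theta}+\bar K\bar\theta=0$, written in frequencies and relative angles. Its eigenvalues $s_1,\ldots,s_{n-2}$ are ordered by decreasing real part, and $\mu=\operatorname{Re}s_1$.

An eigenvalue $s$ of $A$ is called *hidden* if it has a right or a left eigenvector whose first entry is zero. For such a right eigenvector, the first row of $Ax=sx$ only states that the deviation of $P_1$ is zero. For such a left eigenvector, the first row of $A$ plays no role. Thus hidden eigenvalues do not depend on $m$ or $d_1$, and $e^{sT}$ is a multiplier of every schedule. By the Hautus test, if $A$ is invertible and has no hidden eigenvalue, then $(A,b)$ is controllable and $(A,c)$ is observable. Hidden eigenvalues are exceptional:

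**Theorem 1.** *Assume that the graph on $\{1,\ldots,G\}$ whose edges are the pairs with $K_{ik}K_{ki}\neq0$ is connected. Then for almost all $(d_2,\ldots,d_G)$ there is no nonzero hidden eigenvalue. In particular, for constant power loads and a full-rank $H$, there is no hidden eigenvalue for almost all $(d_2,\ldots,d_G)$.*

*Proof.* Write $p(z)=\det(\operatorname{diag}(z)+K)=z_1p_1+p_0$, where $p_0,p_1$ are polynomials in $z_2,\ldots,z_G$. Since $p$ has degree one in each variable, its factors depend on disjoint sets of variables. If $z_i$ and $z_k$ belong to different factors, then comparing the coefficients of the monomials that omit $z_i$, $z_k$, or both, gives $K_{ii}K_{kk}-K_{ik}K_{ki}=K_{ii}K_{kk}$. By connectedness, $p$ is therefore irreducible. Hence $p_0,p_1$ are coprime, and their common zero set $V\subset\mathbb C^{G-1}$ is empty or has dimension at most $G-3$.

Let $s\neq0$ be hidden. Eliminating the angle components of the eigenvector shows that $s^2M+sD+K$ has a nonzero right or left null vector with first entry zero. With $z_i=m_is^2+d_is$ for $i\geq2$, it follows that $p$ vanishes for every $z_1$, so $(z_2,\ldots,z_G)\in V$. Thus the vector with entries $d_i=z_i/s-m_is$ lies in a rational image of $V\times(\mathbb C\setminus\{0\})$. This image is contained in a proper algebraic subset of $\mathbb C^{G-1}$, whose real points have measure zero.

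For constant power loads and a full-rank $H$, the symmetric matrix $K$ has a one-dimensional kernel, so the graph is connected. Moreover, $A$ is invertible by [1, Theorem 2]. $\blacksquare$

## III. The main result

Assume that $h>0$. Numbers $\gamma>0$ and $\beta>0$ are fixed, together with the network and the other generators, and generator 1 is made light according to

$$m\to0,\qquad d_1=\gamma m,\qquad \Omega=\sqrt{h/m},\qquad \varepsilon=\pi\beta/\Omega. \tag{5}$$

**Theorem 2.** *Assume constant power loads and $h>0$, and let $H$ be full-rank and not positive definite. Then $\mu>0$, and the following facts hold under (5) for all sufficiently small $m$.*

1. *If $\beta<\mu+\gamma/2$, then no adaptation law stabilizes $x^*$. More precisely, there are a neighborhood of $x^*$ and initial states arbitrarily close to $x^*$ from which the solution of (1) leaves this neighborhood for every measurable $u$ with $|u|\leq\varepsilon$.*
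2. *If $\beta>\mu+\gamma/2$, $\gamma\geq\max_{i\geq2}\gamma_i$, and there is no hidden eigenvalue, then*

$$\alpha=-\frac{(1+\varepsilon)\gamma+\gamma_2+\cdots+\gamma_G}{2G-1}. \tag{6}$$

*In particular, in the second case some schedule makes $x^*$ locally exponentially stable.*

**Remarks on the theorem:**

- In terms of the local damping ratio $\zeta=\gamma/(2\Omega)$, the threshold is $\varepsilon=\pi(\zeta+\mu/\Omega)$. The first term, $\pi\zeta$, is the classical threshold for parametric instability under a square wave.
- The rate (6) does not depend on $H$, although the frozen system has one unstable eigenvalue for each negative eigenvalue of $H$ at every instant.
- A varying damping cannot replace the varying inertia. For constant $M$ and any $D(t)\geq0$, the form $\omega^\top M\omega+\delta^\top H\delta$ does not increase along the linearized motion. A solution on which it is initially negative cannot tend to zero.
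- Informally, modulation at the frequency $2\Omega$ amplifies the local swing. Modulation at the frequency $\Omega$ rectifies this swing into an average power of either sign, which acts on the slow modes. The proof does not rely on this picture.

Three auxiliary results are needed, none of which requires symmetry. The first one holds for any depth, and shows that one destabilizing schedule allows exponents to be averaged. Its method comes from the theory of matrix semigroups, see Section V.

**Proposition 3.** *Consider any real system $\dot x=(A+u\,bc)x$ with $|u|\leq\varepsilon$ and $\varepsilon>0$, where $(A,b)$ is controllable, $(A,c)$ is observable and $cb\neq0$. Let $2\leq r\leq n$. Assume that some test schedule satisfies*

$$\rho_1<0,\qquad |\rho_1|>|\rho_2|,\qquad |\rho_{r-1}|>|\rho_r|,$$

*and that none of its multipliers $\rho_2,\ldots,\rho_{r-1}$ is a negative real number. Then the exponents of every schedule satisfy*

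$$\alpha\leq(\chi_1+\cdots+\chi_r)/r. \tag{7}$$

*Proof.* The transition matrices of all schedules form a semigroup $\mathcal S$ of invertible matrices. Let $\mathcal O$ be its interior in $\mathbb R^{n\times n}$. A product of elements of $\mathcal S$ with one factor in $\mathcal O$ belongs to $\mathcal O$.

*Step 1: schedules can be perturbed freely.* Let $\mathfrak g$ be the Lie algebra generated by $A$ and $bc$. If $\Pi\in\mathfrak g$ is a projection, then $(I-\Pi)A\Pi$ and $\Pi A(I-\Pi)$ belong to $\mathfrak g$. Indeed, their difference is $[A,\Pi]$ and their sum is $[[A,\Pi],\Pi]$.

The space $W=\{v: vc\in\mathfrak g\}$ contains $b$, so it is spanned by its elements with $cv=1$. For such an element, the choice $\Pi=vc$ gives $Av-(cAv)v\in W$. Hence $W$ is $A$-invariant, and controllability gives $W=\mathbb R^n$. Now fix any $v$ with $cv=1$. The same argument for rows, with observability, shows that $vc'\in\mathfrak g$ for every row $c'$. Therefore $\mathfrak g=\mathbb R^{n\times n}$.

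Krener's theorem [6] states that if the Lie algebra of a family of vector fields spans the tangent space, then the set reached by finitely many forward switchings in time at most $\eta$ has nonempty interior, for every $\eta>0$. It is applied to the fields $X\mapsto(A\pm\varepsilon bc)X$ at $X=I$. Appending these short schedules to a given schedule yields open subsets of $\mathcal S$ arbitrarily close to its transition matrix, with periods arbitrarily close to its period.

*Step 2: a diagonal element.* Fix the schedule that appears in (7). In one of the open sets just obtained, choose a matrix with simple eigenvalues whose arguments are rational multiples of $\pi$. A power of this matrix is diagonalizable with positive eigenvalues. A slight change in the last factor of the power makes these eigenvalues distinct. This produces $\Lambda\in\mathcal O$, realized by a schedule whose exponents are as close to $\chi_1,\ldots,\chi_n$ as desired. From now on, a basis is used in which

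$$\Lambda=\operatorname{diag}(\lambda_1,\ldots,\lambda_n),\qquad \lambda_1>\cdots>\lambda_n>0.$$

The leading principal minor of $X$ of order $k$ is denoted by $\Delta_k(X)$.

*Step 3: for every $k<r$, the minor $\Delta_k$ vanishes somewhere in $\mathcal O$.* Suppose that $\Delta_k>0$ on $\mathcal S$. Let $\hat X$ be the $k$-th compound matrix of $X$, whose eigenvalues are the products of $k$ eigenvalues of $X$. Put $e=e_1\wedge\cdots\wedge e_k$, so that $\Delta_k(X)=e^\top\hat Xe$. The closed convex cone $\mathcal C$ generated by $\{\hat Xe:X\in\mathcal S\}$ is invariant under all these compound matrices.

A polynomial that vanishes on $\mathcal S$ vanishes identically, so $\mathcal C$ spans the whole space. Moreover, if $\pm v\in\mathcal C$, then $e^\top\hat Xv=0$ for $X\in\mathcal S$, hence for all $X$, and permutation matrices give $v=0$. Thus $\mathcal C$ has nonempty interior and contains no line. A matrix that preserves such a cone has its spectral radius as an eigenvalue [7].

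By Step 1, the test schedule can be perturbed so that its multipliers are simple, and have equal moduli only within conjugate pairs. Its assumed properties persist. A product of $k<r$ multipliers of maximal modulus then consists of the negative number $\rho_1$, positive numbers, complete conjugate pairs, and at most one further nonreal number. Such a product is not positive, which is a contradiction.

Hence $\Delta_k\leq0$ for some schedule. Since $\Delta_k(I)=1$, stopping this schedule at a suitable time gives $X\in\mathcal S$ with $\Delta_k(X)=0$. Then $\Lambda X\in\mathcal O$ and $\Delta_k(\Lambda X)=0$.

*Step 4: exchanging two coordinates.* The set $\{\Delta_k=0\}$ has a polynomial parametrization: the leading block is a product of a $k\times(k-1)$ and a $(k-1)\times k$ matrix, and the other entries are free. The product $\prod_{i\neq k}\Delta_i$ is not identically zero on this set, as the permutation matrix of $(k,k+1)$ shows. Therefore it is nonzero on a dense subset. By Step 3, there is $X\in\mathcal O$ whose only vanishing leading minor is $\Delta_k$.

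Gaussian elimination, with the first nonzero entry of each successive row as the pivot, gives a unit lower triangular $R_-$ and a unit upper triangular $R_+$ such that $R_-XR_+$ is monomial. This means that it has one nonzero entry in each row and column. Its leading minors are those of $X$. Its permutation thus preserves $\{1,\ldots,i\}$ exactly when $i\neq k$, so it is the transposition $(k,k+1)$.

As $p\to\infty$, both $\Lambda^pR_-\Lambda^{-p}$ and $\Lambda^{-p}R_+\Lambda^p$ tend to $I$. Since $\Lambda\in\mathcal O$, the matrices

$$\Lambda^pR_-=\big[(\Lambda^pR_-\Lambda^{-p})\Lambda\big]\Lambda^{p-1},\qquad R_+\Lambda^p=\Lambda^{p-1}\big[\Lambda(\Lambda^{-p}R_+\Lambda^p)\big]$$

belong to $\mathcal S$ for large $p$. Hence $\mathcal S$ contains the monomial matrix $\Lambda^pR_-XR_+\Lambda^p$, whose permutation is $(k,k+1)$.

*Step 5: averaging.* The product of these matrices for $k=1,\ldots,r-1$ is a monomial matrix $Y\in\mathcal S$. It permutes the first $r$ coordinate axes cyclically and preserves each of the others. The matrix $Y\Lambda^p$ has $r$ eigenvalues of modulus $C(\lambda_1\cdots\lambda_r)^{p/r}$, with $C$ independent of $p$. Its other eigenvalues are $Y_{ii}\lambda_i^p$ for $i>r$. As $p\to\infty$, its largest exponent therefore tends to the mean of the first $r$ exponents of $\Lambda$. Together with Step 2, this proves (7). $\blacksquare$

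The next result describes half a period of the local swing, $\tau=\pi/\Omega$. The *square wave* is the schedule of period $\tau$ that equals $\varepsilon$ on the first half of the period and $-\varepsilon$ on the second half.

**Lemma 4.** *Let the loads be arbitrary, and assume $h>0$ and (5). There are coordinates $(w,z)\in\mathbb R^2\times\mathbb R^{n-2}$ in which the transition matrix of (3) over any interval of length $\tau$ is*

$$\begin{bmatrix}-\big(I+\tau(N-\tfrac\gamma2I)\big)&0\\0&I+\tau\bar A\end{bmatrix}+O(\tau^{3/2}), \tag{8}$$

*uniformly in the measurable function $u$. The real matrix $N$ depends on $u$, and satisfies $\operatorname{tr}N=0$ and $|\langle Nw,w\rangle|\leq\beta|w|^2$.*

*For small $m$, the square wave has two negative multipliers, whose exponents tend to $-\gamma/2\pm\beta$. Its other multipliers tend to $1$, and their exponents tend to the numbers $\operatorname{Re}s_i$.*

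*Proof.* Let $y=h\theta_1+\ell^\top\bar\theta$ be the deviation of $P_1$. Let $z$ consist of $\bar\omega=(\omega_2,\ldots,\omega_G)$ and the angle deviations of generators $3,\ldots,G$ relative to generator 2. Then $(y,\dot y,z)$ are coordinates, and

$$\bar M\dot{\bar\omega}+\bar D\bar\omega+\bar K\bar\theta=-gy/h,\qquad \dot y=h\omega_1+\ell^\top\bar\omega.$$

Substituting $\dot\omega_1=-(1+u)(\gamma\omega_1+y/m)$ gives

$$\ddot y+(1+u)(\gamma\dot y+\Omega^2y)=(1+u)\gamma\,\ell^\top\bar\omega+\ell^\top\dot{\bar\omega}.$$

The right side is linear in $(y,z)$, with coefficients bounded independently of $m$. With $w=(\Omega^{1/2}y,\ \Omega^{-1/2}\dot y)$, the system becomes

$$\dot w=\begin{bmatrix}0&\Omega\\-\Omega-\Omega u&-\gamma\end{bmatrix}w,\qquad \dot z=\bar Az, \tag{9}$$

up to an error $O(\tau^{1/2})$ in its coefficient matrix.

After the rotation of $w$ through the angle $\varphi=\Omega t$ is factored out, all coefficients are bounded, because $|\Omega u|\leq\pi\beta$. The transition matrix is then the identity plus the integral of the coefficient matrix, up to $O(\tau^2)$. The rotation equals $-I$ at $\varphi=\pi$, and the damping term averages to $-\frac\gamma2I$. This gives (8) with

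$$N=\beta\int_0^\pi\frac{u}{\varepsilon}\begin{bmatrix}\sin\varphi\cos\varphi&\sin^2\varphi\\-\cos^2\varphi&-\sin\varphi\cos\varphi\end{bmatrix}\mathrm d\varphi .$$

At the vector $(\cos\psi,\sin\psi)$, the quadratic form of the matrix under the integral equals $\frac12\sin2(\varphi-\psi)$. Its modulus has integral $1$, which proves the bound on $N$.

For the square wave, $N=\operatorname{diag}(\beta,-\beta)$. The diagonal blocks in (8) have separated spectra, so a real similarity $I+O(\tau^{3/2})$ removes the off-diagonal blocks. The multipliers are therefore $-1-\tau(-\gamma/2\pm\beta)+o(\tau)$ and $1+\tau s_i+o(\tau)$. The first two are real, since they belong to a real $2\times2$ block and have different real parts. $\blacksquare$

**Lemma 5.** *Let $\mathbb R^n=E\oplus F$ be an orthogonal decomposition with $E\neq\{0\}$, and let $\sigma>\sigma'$. Consider a bounded family of matrices $\operatorname{diag}(\Phi_E,\Phi_F)+o(\tau)$ such that, uniformly as $\tau\to0$,*

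$$|\Phi_Ev|\geq(1+\sigma\tau-o(\tau))|v|,\qquad \|\Phi_F\|\leq1+\sigma'\tau+o(\tau).$$

*(a) For small $\tau$, each of these matrices preserves the cone $|x_F|\leq|x_E|$. On this cone it multiplies $|x_E|$ by at least $1+\sigma\tau-o(\tau)$.*

*(b) If also $|\det\Phi_E|=1+\vartheta\tau+o(\tau)$ uniformly, then every product of $p$ such matrices has norm at least $\exp\big(p\tau(\vartheta/\dim E-o(1))\big)$.*

*Proof.* For $x$ in the cone, the $E$-component of the image has norm at least $(1+\sigma\tau-o(\tau))|x_E|$. Its $F$-component has norm at most $(1+\sigma'\tau+o(\tau))|x_E|$. This proves (a). The successive images of $E$ are thus graphs of linear maps $E\to F$ of norm at most $1$. Consequently, the $E$-to-$E$ block of a product is a product of matrices $\Phi_E+o(\tau)$. Taking its determinant proves (b). $\blacksquare$

Whenever Lemma 5 is applied to (8), an inner product adapted to the real Jordan form of $\bar A$ is used for $z$. In it, the spectral subspaces that belong to different real parts are orthogonal. On each of them, $\langle\bar Az,z\rangle/|z|^2$ is as close to the corresponding real part as desired.

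*Proof of Theorem 2.* The matrix $K=U^\top HU$ has a negative eigenvalue. Since $h>0$, so does its Schur complement $\bar K$. The nonzero eigenvalues of $\bar A$ are the nonzero points at which $Q(s)=s^2\bar M+s\bar D+\bar K$ is singular. The matrix $Q(s)$ has a negative eigenvalue at $s=0$ and is positive definite for large real $s$. Hence $\mu>0$, and $Q(s)>0$ for all real $s>\mu$.

For claim 1), let $E$ be the spectral subspace of $\bar A$ that belongs to the real part $\mu$. Let $F$ be the sum of the other spectral subspaces and the $w$-plane. Since $\beta-\gamma/2<\mu$, Lemma 5(a) applies to (8) with some $\sigma>\max(\sigma',0)$. This remains true if a further term of norm at most $\tau^{1/2}$ is added to the coefficient matrix in (9).

Fix a small $m$, and write $f(\delta)-f(\delta^*)=\tilde{\mathcal H}(\delta)(\delta-\delta^*)$, where $\tilde{\mathcal H}$ is continuous and $\tilde{\mathcal H}(\delta^*)=\mathcal H$. In a small enough neighborhood of $x^*$, replacing $\mathcal H$ by $\tilde{\mathcal H}$ adds just such a term. Suppose that a solution of (1), with a nonzero initial deviation in $E$, stayed in this neighborhood. Then its $E$-component would grow exponentially, whatever $u$ is. This contradiction proves claim 1).

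For claim 2), it is first shown that $\operatorname{Re}s_i\geq-\mu-\gamma$ for all $i$. Let $s_i\neq0$ and $Q(s_i)v=0$ with $v\neq0$. Then $s_i$ is a root of the real quadratic polynomial $\langle Q(s)v,v\rangle$. The sum of its roots is at least $-\gamma$, because $\bar D\leq\gamma\bar M$. If $s_i$ is not real, then $\operatorname{Re}s_i\geq-\gamma/2$. If $s_i$ is real, then the other root is at most $\mu$, so $s_i\geq-\gamma-\mu$.

Since $\beta>\mu+\gamma/2$, all the numbers $\operatorname{Re}s_i$ lie strictly between $-\gamma/2-\beta$ and $-\gamma/2+\beta$. By Lemma 4, the two negative multipliers of the square wave are strictly the largest and the smallest in modulus, and the others are close to $1$. The matrix $A$ is invertible by [1, Theorem 2], so Proposition 3 applies with $r=n$.

By Liouville's formula, $\chi_1+\cdots+\chi_n$ is the time average of $-(1+u)\gamma-\gamma_2-\cdots-\gamma_G$. This average is smallest for $u\equiv\varepsilon$. For this schedule, (7) shows that $\alpha$ is at most the right side of (6). The reverse inequality holds because $\chi_1$ is never below the mean of the exponents. $\blacksquare$

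## IV. Generalization to arbitrary loads

In this section $H$ need not be symmetric, and no relation between $\gamma$ and the $\gamma_i$ is imposed. The modes to be improved may be real and unstable, oscillatory and unstable, or stable but poorly damped.

It is assumed throughout the section that $h>0$ and that $\bar A$ is invertible. Then $A$ is invertible for small $d_1$. Indeed, $A$ is singular exactly when $\det[D\mathbf 1\ \ \mathcal H]=0$, and for $d_1=0$ this condition means that $\bar A$ is singular. For constant power loads and a full-rank $H$, the kernel of $\bar K$ is one-dimensional, so $\bar A$ is invertible by [1, Theorem 2].

**Proposition 6.** *Assume that there is no hidden eigenvalue, and that $\operatorname{Re}s_i\neq-\gamma/2\pm\beta$ for all $i$. Let $q$ be the number of indices with $\operatorname{Re}s_i>-\gamma/2-\beta$. Then, under (5),*

$$\lim_{m\to0}\alpha=\begin{cases}\mu,&\beta<\mu+\gamma/2,\\[1ex] \dfrac{-\gamma+\operatorname{Re}s_1+\cdots+\operatorname{Re}s_q}{q+2},&\beta>\mu+\gamma/2.\end{cases} \tag{10}$$

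Thus the modulation acts on the strip $|\operatorname{Re}s+\gamma/2|<\beta$. If some mode lies to the right of this strip, nothing is gained. Otherwise, the local mode and the modes inside the strip can share their damping equally, and nothing better is possible.

*Proof.* In the first case, the square wave gives $\limsup\alpha\leq\mu$. For the reverse inequality, take $E$ and $F$ as in the proof of Theorem 2, and apply Lemma 5(b) with $\vartheta=\mu\dim E$. This bounds $\chi_1$ from below for every schedule, because $\chi_1$ is the exponential growth rate of the norm of the transition matrix.

In the second case, Lemma 4 shows that the square wave is a test schedule with $r=q+2$. Applying (7) to the square wave itself gives the upper bound. For the lower bound, let $E$ be the sum of the $w$-plane and the spectral subspace of $s_1,\ldots,s_q$, and let $F$ be the remaining spectral subspace. Lemma 5 applies with $\sigma=-\gamma/2-\beta$. Since $\operatorname{tr}N=0$, part (b) holds with $\vartheta=-\gamma+\operatorname{Re}s_1+\cdots+\operatorname{Re}s_q$. $\blacksquare$

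If the nominal parameters of generator 1 may be chosen freely, then a necessary and sufficient condition is obtained.

**Proposition 7.** *Let $0<\varepsilon<1$ and $a\geq0$. There exist constants $m,d_1>0$ and a schedule with $|u|\leq\varepsilon$ and $\chi_1<-a$ if and only if every hidden eigenvalue has real part less than $-a$.*

*Proof.* The condition is necessary, since a hidden eigenvalue $s$ gives the multiplier $e^{sT}$ for every schedule.

For sufficiency, let $C$ bound the moduli of the hidden eigenvalues. Choose $\gamma>n(C+a)$, and then $\beta>\max_i|\operatorname{Re}s_i+\gamma/2|$. For small $m$, the matrix $A$ is invertible and the depth $\pi\beta/\Omega$ is below the prescribed bound.

The Kalman decomposition makes $A+u\,bc$ block triangular. One diagonal block $A_0+u\,b_0c_0$ is controllable and observable, with $c_0b_0=cb\neq0$. Denote its dimension by $n_0$. The other diagonal blocks are constant, and their eigenvalues are hidden.

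For the square wave, the multipliers of the constant blocks are close to $1$. So the two negative multipliers belong to the first block, and Proposition 3 applies to it with $r=n_0$. Using $u\equiv0$ in (7), the best exponent of this block is at most

$$\operatorname{tr}A_0/n_0\leq(-\gamma+nC)/n_0<-a.$$

The exponents of the other blocks are below $-a$ by assumption. $\blacksquare$

A hidden mode either cannot be excited from generator 1, or is invisible in both $\omega_1$ and $P_1$. Therefore, under the assumptions of this section, periodic inertia achieves every decay rate that can be achieved by a linear controller of any order located at this generator.

## V. Comparison to related previous results

Three lines of earlier work are relevant.

Consider first **the criterion in [1]**, which is a power system form of the Kelvin–Tait–Chetaev theorem. It shows that for constant $M$ and $D$ the number of unstable modes is fixed by $H$. For a light adaptive generator, Theorem 2 determines how far this instability persists when the inertia varies. It persists for all adaptation laws up to the threshold, and fails beyond it. In Proposition 7, for a full-rank symmetric $H$ and almost all damping coefficients, the requirement $H>0$ is replaced by the positivity of one diagonal entry of $K$.

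Next, consider **stabilization by oscillating parameters**. Meerkov [8] showed that a nonderogatory matrix with negative trace can be stabilized by fast oscillations of its entries. Arnold, Crauel and Wihstutz [9] reached the mean of the eigenvalues by means of noise. In these works the perturbation may act on many entries, and its size is unrestricted. Here a single physical parameter varies, within a narrow positive range. Tondl [10] found that small parametric excitation can transfer damping between oscillatory modes. Mailybaev and Seyranian [11] derived conditions under which small harmonic excitation stabilizes a statically unstable system close to its critical point. Theorem 2 allows any number of unstable modes, with any fixed growth rates, and its threshold is optimal over all waveforms.

The system (3) is also an instance of Brockett's problem of stabilization by a time-varying output gain [12]. Leonov [13] and Moreau and Aeyels [14] obtained results on this problem for low-order systems, as well as sufficient conditions in higher dimensions. No earlier counterpart of the threshold in Theorem 2 or of formula (10) is known to the author.

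Finally, consider **the theory of matrix semigroups**. The construction of permutations from a diagonal element and triangular factors, used in Proposition 3, follows San Martin and Tonelli [15]. The link between controllability and invariant cones of compound matrices appears in [16]. The principle that exponents can be equalized in the absence of a dominated splitting is known in smooth dynamics [17], [18]. What is added here is that a single period-doubling multiplier excludes all the relevant cones at once, and that parametric resonance of one generator supplies such a multiplier exactly where the lower bound ends.

## VI. Case study 1: A chain of generators

Let the generators be connected in a chain by inductive lines, with the loads on the generator buses and the adaptive generator at one end. Denote $k_i=a_i\cos(\theta_i^*-\theta_{i+1}^*)$, where $a_i$ is the capacity of line $i$. Then

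$$\langle H\delta,\delta\rangle=\sum_{i=1}^{G-1}k_i(\theta_i-\theta_{i+1})^2,\qquad h=k_1.$$

If all the line flows are strictly below capacity, then there are $2^{G-1}$ equilibrium points, one for each sign pattern of the $k_i$. Only one of them satisfies $H>0$.

The matrix $s^2M+sD+K$ is tridiagonal with nonzero off-diagonal entries, so a null vector with first entry zero must vanish. Hence there are no hidden eigenvalues, for any damping coefficients. By Proposition 7, each of the $2^{G-2}$ equilibrium points with $k_1>0$ can be stabilized by its own choice of $m$, $d_1$ and schedule. One of these points has $G-2$ unstable modes.

For $G=3$, $k_2<0$ and $\gamma_2=\gamma_3=\gamma$, the threshold in Theorem 2 is

$$\varepsilon=\pi\sqrt{\frac{m}{k_1}}\ \sqrt{|k_2|\Big(\frac1{m_2}+\frac1{m_3}\Big)+\frac{\gamma^2}4}.$$

For instance, take $k_1=4$, $k_2=-0.1$, $m=0.001$, $m_2=m_3=0.05$ and $\gamma=2$. Then $\mu\approx1.24$ and $\Omega\approx63$, and the limiting formula gives $\varepsilon\approx0.11$.

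The assumption $h>0$ cannot simply be omitted. For $G=2$ and $k_1<0$, the set $\{\delta_2>0,\ \omega_1\leq0\leq\omega_2\}$ is invariant for the linearized system under every positive inertia schedule, and $\delta_2$ does not decrease in it.

## VII. Case study 2: A generator of ordinary size near the steady-state limit

Now the nominal $M$ is fixed, $G\geq3$, $D=\gamma M$, and the loads consume constant power. Consider a family of equilibrium points, indexed by $\kappa\to0$, just beyond the stability boundary. Each $H$ is full-rank with one negative eigenvalue, and $H$ tends to a positive semidefinite matrix with a one-dimensional kernel.

Denote the eigenvalues of $M^{-1/2}KM^{-1/2}$ by $0$, $-\lambda$ and $\Omega_1^2,\ldots,\Omega_{G-2}^2$. Let $\phi_k$ be the first entry of the unit eigenvector of mode $k$, so that $\phi_k^2$ is the participation of generator 1 in this mode. The unstable eigenvalue $\nu$ of $A$ satisfies $\nu(\nu+\gamma)=\lambda$. It is assumed that

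$$\nu=\kappa\nu_0,\qquad\gamma=\kappa\gamma_0,\qquad\varepsilon=\kappa\varepsilon_0,$$

with positive constants $\nu_0,\gamma_0,\varepsilon_0$.

**Proposition 8.** *Assume that there is no hidden eigenvalue, and that the limits of $\Omega_1,\ldots,\Omega_{G-2}$ are rationally independent. Let $\Theta$ be the limit of $\max_k\phi_k^2\Omega_k$. For small $\kappa$, no adaptation law stabilizes $x^*$ if $\varepsilon\Theta<\pi(\nu+\gamma/2)$, and (6) holds if $\varepsilon\Theta>\pi(\nu+\gamma/2)$.*

*Proof.* In modal coordinates $q_k$, with the above eigenvalues denoted by $\lambda_k$, the system (3) reads

$$\ddot q_k+\gamma\dot q_k+\lambda_kq_k=-u\,\phi_k\sum_l\phi_l(\gamma\dot q_l+\lambda_lq_l).$$

For the oscillatory modes, put $w_k=\Omega_k^{1/2}(\Omega_kq_k+j\dot q_k)$ and $Z=\sum_k\phi_k\Omega_k^{1/2}w_k$. For the modes $q_-$ and $q_0$ that belong to $-\lambda$ and $0$, put $z=\kappa^{1/2}(\lambda^{1/2}q_-,\dot q_-,\dot q_0)$. Up to an error $O(\kappa^{3/2})$ in the coefficient matrix,

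$$\dot w_k=-j\Omega_kw_k-j\gamma\operatorname{Im}w_k-ju\,\phi_k\Omega_k^{1/2}\operatorname{Re}Z,\qquad \dot z=\kappa A_sz. \tag{11}$$

Here $A_s$ is a constant symmetric matrix with eigenvalues $\nu_0$, $-\gamma_0$ and $-\nu_0-\gamma_0$. Along (11),

$$\frac12\frac{\mathrm d}{\mathrm dt}|w|^2\leq-\gamma\sum_k(\operatorname{Im}w_k)^2+\frac\varepsilon2\,|\operatorname{Im}Z^2|.$$

Average the right side over the phases of all the $w_k$. Averaging first over a common phase turns $\frac12|\operatorname{Im}Z^2|$ into $|Z|^2/\pi$, and the average of $|Z|^2$ is $\sum_k\phi_k^2\Omega_k|w_k|^2$. The result is at most $\kappa(\beta_0-\gamma_0/2+o(1))|w|^2$, where $\beta_0=\varepsilon_0\Theta/\pi$.

By rational independence, time averages along the limiting free motion converge to these phase averages, uniformly on $|w|=1$. Thus for every $\eta>0$ there is a fixed time $T_0$ over which $|w|$ grows by at most the factor $1+\kappa T_0(\beta_0-\gamma_0/2+\eta)+o(\kappa)$, for every $u$.

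If $\beta_0<\nu_0+\gamma_0/2$, then Lemma 5(a) applies with $\tau=\kappa T_0$, $\sigma=\nu_0$, and $E$ the unstable eigenspace of $A_s$. Instability of (1) follows as in the proof of Theorem 2.

If $\beta_0>\nu_0+\gamma_0/2$, choose a mode $k$ that attains $\Theta$ in the limit, and use the square wave of period $\pi/\Omega_k$. The limiting transition matrix is block diagonal. It equals $-I$ on mode $k$ and $I$ on $z$, and it has distinct nonreal eigenvalues on the other modes. Hence, up to $o(\kappa)$, the exponents are those of the diagonal blocks of (11).

Mode $k$ is an oscillator modulated with depth $\phi_k^2\varepsilon$. The computation in Lemma 4 gives it two negative multipliers, with exponents $\kappa(-\gamma_0/2\pm\beta_0)+o(\kappa)$. Every other oscillatory mode has a conjugate pair of multipliers, with exponent $-\gamma/2+o(\kappa)$ by Liouville's formula. The remaining exponents are the eigenvalues of $\kappa A_s$, up to $o(\kappa)$. So the two negative multipliers are strictly the largest and the smallest in modulus. Proposition 3 with $r=n$ gives (6), as before. $\blacksquare$

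## VIII. Discussion and Conclusions

The $H$ matrix criterion describes constant inertia completely, but it does not limit what adaptive inertia can do. For a light generator that satisfies the assumptions of Theorem 2, an equilibrium point with an indefinite $H$ stays unstable under every adaptation law below the depth $\pi(\zeta+\mu/\Omega)$. Just above this depth, the best exponent jumps to a negative value that is determined by the damping-to-inertia ratios and the depth alone. For arbitrary loads, under the assumptions of Section IV, the only obstruction that no choice of parameters can remove is a hidden mode.

These results establish limits of performance, and are not a controller design. The thresholds are asymptotic, although Proposition 3 can be checked for given parameters from the product of two matrix exponentials. The stabilizing schedule depends on the model and on the operating point. Its construction passes through strongly amplifying stages, so the period may be long, the transients large, and the region of attraction small. None of these quantities is estimated here. Finding the depth required under a prescribed bound on the transients remains open.

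## References

[1] E. Ginzburg-Ganz, Y. Levron, J. Belikov, and G. Weiss, "Generalized $H$ matrix stability for power systems," arXiv:2611.09796, 2026.

[2] Q.-C. Zhong and G. Weiss, "Synchronverters: Inverters that mimic synchronous generators," *IEEE Trans. Ind. Electron.*, vol. 58, 2011.

[3] J. Alipoor, Y. Miura, and T. Ise, "Power system stabilization using virtual synchronous generator with alternating moment of inertia," *IEEE J. Emerg. Sel. Topics Power Electron.*, vol. 3, 2015.

[4] Y. Zhou, Z. Lei, X. Dai, W. Hu, and H. Zhou, "Research on adaptive inertial control in synchronization systems: Based on variational optimization methods and their applications in the stability of complex networks," arXiv:2601.13753, 2026.

[5] J. Krajacic, M. A. Desai, O. Stanojev, and G. Hug, "Dynamic optimization of virtual inertia and damping in converter-based power systems," arXiv:2606.10426, 2026.

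[6] A. J. Krener, "A generalization of Chow's theorem and the bang-bang theorem to nonlinear control problems," *SIAM J. Control*, vol. 12, 1974.

[7] G. Birkhoff, "Linear transformations with invariant cones," *Amer. Math. Monthly*, vol. 74, 1967.

[8] S. M. Meerkov, "Principle of vibrational control: Theory and applications," *IEEE Trans. Autom. Control*, vol. 25, 1980.

[9] L. Arnold, H. Crauel, and V. Wihstutz, "Stabilization of linear systems by noise," *SIAM J. Control Optim.*, vol. 21, 1983.

[10] A. Tondl, "To the problem of quenching self-excited vibrations," *Acta Technica ČSAV*, vol. 43, 1998.

[11] A. A. Mailybaev and A. P. Seyranian, "Stabilization of statically unstable systems by parametric excitation," *J. Sound Vib.*, vol. 323, 2009.

[12] R. W. Brockett, "A stabilization problem," in *Open Problems in Mathematical Systems and Control Theory*, Springer, 1999.

[13] G. A. Leonov, "Brockett's problem in the theory of stability of linear differential equations," *St. Petersburg Math. J.*, vol. 13, 2002.

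[14] L. Moreau and D. Aeyels, "Periodic output feedback stabilization of single-input single-output continuous-time systems with odd relative degree," *Syst. Control Lett.*, vol. 51, 2004.

[15] L. A. B. San Martin and P. A. Tonelli, "Semigroup actions on homogeneous spaces," *Semigroup Forum*, vol. 50, 1995.

[16] E. V. Castelani, J. A. N. Cossich, A. J. Santana, and E. C. Viscovini, "Invariant cones for semigroups and controllability of bilinear control systems," arXiv preprint, 2021.

[17] C. Bonatti, L. J. Díaz, and E. R. Pujals, "A $C^1$-generic dichotomy for diffeomorphisms: Weak forms of hyperbolicity or infinitely many sinks or sources," *Ann. of Math.*, vol. 158, 2003.

[18] J. Bochi and C. Bonatti, "Perturbation of the Lyapunov spectra of periodic orbits," *Proc. London Math. Soc.*, vol. 105, 2012.
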